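\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rin}{R_{\rm in}}

\begin{document}
\title{Explicit Concatenated Reed-Solomon Type Codes Within a Constant Number of Bits of Optimal
under ML Decoding over Binary Symmetric and Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we analyze maximum likelihood (ML) decoding of individual concatenated Reed-Solomon (RS) codes
over the binary erasure channel (BEC), the binary symmetric channel (BSC), and every other binary symmetric-output
memoryless channel with finitely many outputs and capacity in $(0,1)$. One inner code, built deterministically in
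polynomial time, serves all RS codes whose field size is a sufficiently large fixed power of the block length $n$.
At any fixed frame error rate, each of these codes can operate within $O(\log n)$ message bits of the best code of
length $n$. A variant with a short tail of smaller symbols loses only $O(1)$ bits. This gives explicit binary linear
codes of every large length that attain the optimal dispersion and the optimal third-order term. At fixed rates
sufficiently close to capacity, their error probability is within a constant factor of the minimum.
Polynomial-time decoding is obtained only for the BEC.
\end{abstract}

\section{Introduction}

Reed-Solomon (RS) codes are optimal when whole symbols are erased, but their symbols are usually sent as bits.
Jiang and Narayanan \cite{jn} studied how much bit-level information is used by algebraic soft decoding \cite{kv}
over the BEC and the BSC. For an $(N,K)$ code over $GF(2^m)$, their decoding condition on the BEC is
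$\sum_i a_i2^{-i}\ge K-1$, where $a_i$ symbols have lost $i$ bits. At a fixed rate and erasure probability, this
condition fails as $m$ grows. Their benchmark was the ML performance averaged over an ensemble of generalized RS
codes (see \cite{retter}), which is close to capacity. An average does not identify a good code. We ask whether a
specific code of this kind can match the best code of the same length.

The target is known precisely. Let $M^*(n,\epsilon)$ be the largest size of a code of length $n$ with frame error
rate (FER) at most $\epsilon$. For a binary memoryless symmetric (BMS) channel with finitely many outputs,
capacity $C\in(0,1)$ and dispersion $V$,
\begin{equation}\label{eq:converse}
\log M^*(n,\epsilon)\le nC+\sqrt{nV}\,\Phi^{-1}(\epsilon)+\beta\log n+O(1),
\end{equation}
where $\Phi$ is the normal distribution function. Here $\beta=0$ for a BEC \cite{ppv}, and $\beta=1/2$ otherwise
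\cite{tt}. Random coding attains this bound on the BEC and the BSC \cite{ppv}.

Published explicit constructions are further from (\ref{eq:converse}). Forney's concatenated codes \cite{forney}
attain the first term. Large-kernel polar codes come within $n^{1/2+\delta}$ bits of $nC$ for any fixed $\delta>0$
\cite{gry}, and Reed-Muller codes come within $n^{1/2+o(1)}$ bits on the BEC \cite{hkmu}. Cheraghchi \cite{cher}
constructed small capacity-achieving ensembles. Thommesen \cite{thom} obtained the random coding exponent with
maximum distance separable (MDS) outer codes, using independent random inner codes. Recent work on the distance of
concatenations with a single inner code \cite{dmw,mk} uses a random outer code, or imposes further conditions on it.

In this paper, we first construct one inner code, of rate slightly \emph{above} capacity, that works for every MDS
outer code over a large enough field. We then bound the ML error probability of the concatenation
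(Theorem~\ref{thm:local}). For each fixed channel as above, the bound has three consequences.
\begin{itemize}
\item Over a field of sufficiently large polynomial size, RS outer codes come within $O(\log n)$ bits of
(\ref{eq:converse}), for all evaluation points and column multipliers.
\item If a binary polynomial is evaluated in one large field and in a few smaller ones, the loss is $O(1)$ bits.
These codes are linear and are constructed in deterministic polynomial time (Theorem~\ref{thm:normal}).
\item At each fixed rate in an interval just below $C$, the latter codes have FER within a constant factor of the
minimum (Theorem~\ref{thm:exponent}).
\end{itemize}
The results are asymptotic, and the constants are not of practical size.

The proof removes one symbol at a time and compares its noisy observation with erasing it and with revealing it.
Both operations preserve the MDS property. Comparing norms under noise and under erasure is an idea of
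Samorodnitsky \cite{sam}. Here the inner code makes the comparison strictly favorable, and the gain prevents the
losses at different symbols from accumulating. That gain comes from hypercontractivity on a code of large dual
distance, as in Barak \emph{et al.} \cite{short}. The inner code is found with an exponential potential of the kind
used in \cite{ghsz}. Outer codes with symbols of several sizes are classical \cite{stone,xnl}.

\section{RS Coded Modulation with a Fixed Inner Code}
\label{sec:inner}

We write $\log$ for the binary logarithm and $u_+=\max\{u,0\}$. The output alphabet $\Y$ is finite and has an
involution $a\mapsto-a$. It includes an erasure letter $?$, which is fixed by the involution and may have
probability zero. For a binary word $x$, the word $x\star y$ is obtained by negating $y$ on the support of $x$.
A BMS channel has output $X\star Z$, where the noise letters $Z_i$ are independent with a common law $\omega$. Put
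\[
Q(a)=\frac{\omega(a)+\omega(-a)}2,\qquad \imath(a)=\log\frac{\omega(a)}{Q(a)},\qquad
\imath(x;y)=\sum_i\imath\big((x\star y)_i\big),
\]
with $\imath(?)=0$. We also write $Q$ for its product measures. The likelihood of $x$ is $Q(y)2^{\imath(x;y)}$.
The mean and variance of $\imath(Z_1)$ are $C$ and $V$.

Fix a channel $W$ with $0<C<1$. Then $V>0$, and some letter $a_0$ has
$2\alpha:=\min\{\omega(a_0),\omega(-a_0)\}>0$. Put $\beta=1/2$ if some letter satisfies
$\omega(a)>\omega(-a)>0$. Otherwise $W$ is equivalent to a BEC, and we put $\beta=0$. The letters $c$ and $A$ denote
positive constants that depend only on $W$ and may change from line to line.

A distribution on $\Y$ is \emph{$\kappa$-close} if it is supported on $\operatorname{supp}\omega\cup\{?\}$ and
differs from $\omega$ by at most $\kappa$ at each letter. A channel is $\kappa$-close if its noise law is. When such
a channel is in use, $Q$ and $\imath$ refer to it, while $C$, $V$ and $\beta$ always refer to $W$.

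A symbol of $m$ bits, with $q=2^m$ values, will be sent as an even-weight word of length
\begin{equation}\label{eq:length}
\ell\in\{\lfloor m/\Rin\rfloor,\ \lfloor m/\Rin\rfloor+1\},\qquad C<\Rin\le(1+C)/2 .
\end{equation}
Let $\Ev$ be the group of even-weight words. Its characters $\chi_v(x)=(-1)^{v\cdot x}$ are indexed by $v$ modulo
the all-one word, and we put $\|v\|=\min\{|v|,\ell-|v|\}$. Write $\widehat D(v)=\E_{x\in\Ev}D(x)\chi_v(x)$.

The \emph{type} $\tau$ of a noise word is its empirical distribution, and $T_\tau\subset\Y^\ell$ is its type class.
A type is \emph{typical} if it is $\kappa$-close. A \emph{state} is an orbit $O\subset\Y^\ell$ of the group generated
by coordinate permutations and the maps $y\mapsto x\star y$ with $x\in\Ev$. The received symbol has the same state as
its noise. For $T_\tau,T_{\tau'}\subset O$, define
\[
J_\tau(x,y)=\frac{|O|}{|T_\tau|}\one[x\star y\in T_\tau],\qquad
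K_{\tau\tau'}(x)=\E_{y\in O}J_\tau(0,y)J_{\tau'}(x,y).
\]

\begin{lem}\label{lem:kernel}
There is $\theta<1$, depending only on $W$, with the following property. For each $\Rin$, all sufficiently small
$\kappa$ and all sufficiently large $m$, any two typical types in the same state satisfy
\[
\widehat K_{\tau\tau'}(0)=1,\qquad |\widehat K_{\tau\tau'}(v)|\le\theta^{\|v\|},\qquad
K_{\tau\tau'}(x)\le(\ell+1)^{|\Y|}q\,\theta^{|x|}.
\]
\end{lem}
\begin{IEEEproof}
By transitivity, $\E_{x\in\Ev}J_\tau(x,y)$ is constant on $O$. Its mean is one, so it equals one. This gives the
first claim.

Choose $\|v\|$ disjoint pairs of positions, each with exactly one position in the support of $v$. Call a pair
$(i,i')$ \emph{matched} in $z$ if $z_i=-z_{i'}$. For fixed $y$, flip $x$ on the first pair that is matched in
$x\star y$. This swaps two noise letters. It preserves the parity of $x$, the noise type and the set of matched pairs,
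and it reverses the sign of $\chi_v(x)$. Hence
\[
|\E_xJ_{\tau'}(x,y)\chi_v(x)|\le B(y):=\E_xJ_{\tau'}(x,y)\one[x\star y\text{ has no matched pair}].
\]
The function $B$ is invariant under $\Ev$. Therefore
$|\widehat K_{\tau\tau'}(v)|\le\E_yJ_\tau(0,y)B(y)=\E_yB(y)$. The last quantity is the probability that a uniform
word of $T_{\tau'}$ has no matched pair.

For $\kappa\le\alpha$, this word contains each of $a_0$ and $-a_0$ at least $\alpha\ell$ times. Expose the pairs in
order. Each of the first $\lceil\alpha\ell/4\rceil$ pairs is matched with conditional probability at least
$(\alpha/2)(\alpha/2-1/\ell)\ge\alpha^2/8$. Since $\|v\|\le\ell/2$, the probability of no match is at most
$(1-\alpha^2/8)^{\alpha\|v\|/2}$.

For the last claim, let $\bar\tau(a)=(\tau(a)+\tau(-a))/2$. The standard type bounds give
$|O|\le2^{\ell H(\bar\tau)}$ and $|T_\tau|\ge(\ell+1)^{-|\Y|}2^{\ell H(\tau)}$. The continuous function
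$H(\bar\tau)-H(\tau)$ equals $C<\Rin$ at $\tau=\omega$. Thus $|O|/|T_\tau|\le q$ for typical $\tau$, and
\[
K_{\tau\tau'}(x)\le q\,\frac{|T_\tau\cap x\star T_{\tau'}|}{\sqrt{|T_\tau||T_{\tau'}|}}
\le q(\ell+1)^{|\Y|}\Big(\sum_a\sqrt{\tau(a)\tau'(-a)}\Big)^{|x|}.
\]
The second step bounds the uniform law on $T_\tau$ by $(\ell+1)^{|\Y|}\tau^{\otimes\ell}$. The last sum is bounded
away from one for small $\kappa$, because $C>0$.
\end{IEEEproof}

For a linear code $I\subset\Ev$ with $q$ words, define an operator on functions on $I$ by
\[
(P_{\tau\tau'}g)(x)=\frac1q\sum_{x'\in I,\ x'\ne x}K_{\tau\tau'}(x+x')g(x').
\]
Norms on $I$ use the uniform probability measure. In the next lemma, it is essential that $p$ does not depend
on $\Rin$.

\begin{lem}\label{lem:inner}
There are $p>2$ and $\delta,c>0$, depending only on $W$, with the following property. For each $\Rin$, all
sufficiently small $\kappa$ and all sufficiently large $m$, a deterministic algorithm finds in time $2^{O(m)}$ a
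linear code $I\subset\Ev$ of dimension $m$ and distance at least $\delta\ell$ such that
\begin{equation}\label{eq:hyper}
\|P_{\tau\tau'}g\|_p\le(1+2^{-cm})\|g\|_2
\end{equation}
for all $g$ and all typical $\tau,\tau'$ in the same state.
\end{lem}
\begin{IEEEproof}
Choose $\delta<1/8$ so that the binary entropy of $4\delta$ is at most $\min\{C,1-C\}/4$. Put
$d=\lfloor\delta\ell\rfloor$ and $r=\ell-1-m$. Let $\Lambda$ be the number of binary words of weight at most $4d$.
For each kernel $K=K_{\tau\tau'}$, set
\[
K^{\rm low}=\sum_{|v|\le d}\widehat K(v)\chi_v,\qquad D(x)=\big(K(x)-K^{\rm low}(x)\big)\one[|x|>4d].
\]
We have $|K^{\rm low}|\le\Lambda$ and $\E(K^{\rm low})^2\le\Lambda$. Lemma~\ref{lem:kernel} gives
\[
|\widehat D(v)|\le\theta^d+2^{1-\ell}\Lambda\big((\ell+1)^{|\Y|}q+\Lambda\big),\qquad
\E D^2\le2(\ell+1)^{|\Y|}q\,\theta^{4d}+2\Lambda .
\]
By (\ref{eq:length}), $C\ell-1\le m\le(1+C)\ell/2+1$. So there is $c_0>0$, independent of $\Rin$ and $\kappa$, such
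that for large $m$
\begin{equation}\label{eq:small}
|\widehat D(v)|\le2^{-c_0\ell},\qquad \E D^2\le q2^{-3c_0\ell},\qquad \Lambda/q+\Lambda2^{-r}\le2^{-c_0\ell}.
\end{equation}

We choose characters $b_1,\dots,b_r$ in order, and let $I$ be their common kernel. First regard them as independent
and uniform. Call a nontrivial linear combination $v$ of them a \emph{defect} if $\|v\|\le4d$. Also call a nonzero
word of $I$ of weight at most $4d$ a defect. Let $B_i$ be the expected number of defects given $b_1,\dots,b_i$.
Then $B_0\le\Lambda/q+\Lambda2^{-r}$.

For each of the polynomially many functions $g=\pm2^{c_0\ell}\widehat D$, define
\[
L_i(g)=2^{r-i}\ln\E_v\exp\Big(\sum_{a\in\F_2^i}g(v+a_1b_1+\dots+a_ib_i)\Big).
\]
Since $D(0)=0$, the function $g$ has mean zero, so $L_i(g)\ge0$. Since $|g|\le1$, Parseval's identity and
(\ref{eq:small}) give $L_0(g)\le2^r\E g^2\le2^{-c_0\ell}$. The characters $v$ and $v+b_{i+1}$ are independent and
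uniform. Hence the average over $b_{i+1}$ of the expectation inside $L_{i+1}$ is the square of the one inside $L_i$.
Jensen's inequality gives $\E_{b_{i+1}}L_{i+1}(g)\le L_i(g)$.

The potential $B_i+\sum_gL_i(g)$ thus starts exponentially small and does not increase on average. At each step we
try all characters and minimize it, up to an additive error $1/(4\ell)$. This takes time $2^{O(m)}$. (The algorithm
may use any box of types with rational endpoints lying between the $\kappa$-close and the $2\kappa$-close ones.)

The final potential is below one, so there are no defects. The checks are independent, $I$ has distance more than
$4d$, and every nonzero $v\in I^\perp$ has $\|v\|>4d$. Also, $L_r(g)<1$ implies that $g$ sums to at most $\ell$ on
each coset of $I^\perp$. By Poisson summation, the coset sums of $\widehat D$ are the eigenvalues of convolution by
$D$ on $I$. These eigenvalues are therefore at most $\ell2^{-c_0\ell}$ in absolute value.

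On $I$ we have $K(x)\one[x\ne0]=K^{\rm low}(x)+D(x)-K^{\rm low}(0)\one[x=0]$. Consequently
$P_{\tau\tau'}=S+S'$, where $S$ is convolution by $K^{\rm low}$ and $\|S'\|_{2\to2}\le(\ell+1)2^{-c_0\ell}$.

The bound on $I^\perp$ shows that polynomials of degree at most $d$ have the same $L^2$ and $L^4$ norms on $I$ as on
$\F_2^\ell$. Consider the analytic family of maps
\[
(a_v)_{|v|\le d}\longmapsto\sum_v3^{-z|v|/2}a_v\chi_v ,
\]
with the Euclidean norm on the coefficients. The map has norm one into $L^2(I)$ when $\operatorname{Re}z=0$.
It has norm at most one into $L^4(I)$ when $\operatorname{Re}z=1$; on the cube, this is Bonami's inequality
\cite{bonami}. By Stein's interpolation theorem \cite{stein}, at $z=\zeta\in(0,1)$ it has norm at most one into
$L^p(I)$, where $1/p=1/2-\zeta/4$.

Choose $\zeta\le c_0$ with $3^{-\zeta/2}\ge\theta$. Lemma~\ref{lem:kernel} and Bessel's inequality give
$\|S\|_{2\to p}\le1$. Finally, $\|S'\|_{2\to p}\le q^{\zeta/4}\|S'\|_{2\to2}\le2^{-c_0\ell/2}$.
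\end{IEEEproof}

We now fix the parameters. Put $\nu=1/2+1/p<1$. Choose $\Rin$ close enough to $C$, and then $\mu$ and $\mu'$, so that
\[
\nu<\mu<C/\Rin<\mu'<1 .
\]
Choose $\gamma,\Gamma\in(0,1)$ such that
\begin{equation}\label{eq:Gamma}
(1-\nu)e^{-\mu z}+\nu e^{(1-\mu)z}\le\Gamma,\qquad e^{-(1-\mu')z}\le\Gamma\qquad(\gamma/2\le z\le\gamma).
\end{equation}
This is possible because both functions equal one and have negative slope at $z=0$.

Next take $\kappa<(\Rin-C)/4$ small, then $\rho\in(0,\min\{\gamma,1-\nu\})$ small, and then $m_{\min}$ large.
Put $s=1+\rho$. There is $L\ge1$ such that $|\imath(a)|\le L$ on the noise support of every $\kappa$-close channel.
Let $\imath_\tau=\ell\sum_a\tau(a)\imath(a)$. For small $\kappa$ and typical $\tau$, the ratio $\imath_\tau/\ell$ is
close to $C$. Together with Hoeffding's inequality, this lets us require that
\begin{gather}
\mu m+2\rho L\ell\le\imath_\tau\le\mu'm-2\rho L\ell\quad\text{for typical }\tau,\label{eq:typ}\\
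2^{6\rho L\ell}\Pr[\text{the noise type is not typical}]\le2^{-cm},\label{eq:atyp}
\end{gather}
for every $(\kappa/2)$-close channel and every $m\ge m_{\min}$.

The outer code may have symbols of different sizes $m_1,\dots,m_N$. Write $m(S)=\sum_{i\in S}m_i$. A binary linear
code of dimension $k$ in $\prod_i\F_2^{m_i}$ is called \emph{MDS} if its projection on every set $S$ of symbols has
dimension $\min\{k,m(S)\}$. There are two examples.
\begin{itemize}
\item Any $(N,K)$ generalized RS code over $GF(2^m)$ is MDS, with $k=Km$.
\item Let $p_i\in\F_2[X]$ be distinct irreducible polynomials of degrees $m_i$, and let $k\le\sum_im_i$. The
\emph{residue code} $\{(g\bmod p_i)_i:\ g\in\F_2[X],\ \deg g<k\}$ is MDS by the Chinese remainder theorem.
Its $i$th symbol is the value of $g$ at a point of $GF(2^{m_i})$.
\end{itemize}
Encode symbol $i$ by any linear bijection onto a code $I_i$ from Lemma~\ref{lem:inner}, of dimension $m_i$ and length
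$\ell_i$. Let $n=\sum_i\ell_i$. We call the resulting binary $[n,k]$ code \emph{admissible} if the following hold,
where $A_0\ge2$ is a sufficiently large constant depending on $W$.
\begin{enumerate}
\item The first symbols, called the \emph{body}, have a common size $m_1\ge A_0\log n$ and occupy at least $n/2$ bits.
\item The remaining symbols, called the \emph{tail}, have sizes $m_1-1,m_1-2,\dots,m_N$. The tail may be empty.
In either case, $m_N\ge m_{\min}$.
\item The outer code is MDS, and $1\le k\le(C+\kappa)n$.
\end{enumerate}
A nonzero outer word vanishes on symbols of total size less than $k$. Also,
$\sum_im_i\ge\Rin(n-N)\ge(C+2\kappa)n$. Hence an admissible code has distance at least $\delta\kappa n$.

\section{Performance Analysis of ML Decoding over BMS Channels}
\label{sec:ml}

We first bound the number of codewords at each likelihood level. For an admissible code $\mathcal C$, put
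\[
f_t(y)=2^{-k}\sum_{x\in\mathcal C}2^{\imath(x;y)}\one[t\le\imath(x;y)<t+1].
\]
The moment $\E_Qf_t^s$ has two regimes. At low levels many codewords contribute to each output, and at high levels
single codewords dominate. We describe the transition by the function
\[
\psi_w(u)=w\ln(1+e^{u/w}).
\]
It is increasing and $1$-Lipschitz in $u$. It satisfies $u_+\le\psi_w(u)\le u_++w\ln2$ and
$0\le\partial\psi_w/\partial w\le\ln2$. The next lemma allows the width $w$ to shrink along the tail.

\begin{lem}\label{lem:width}
Let $w'=m/\gamma$ and $w\in\{m/\gamma,(m+1)/\gamma\}$, with $m$ sufficiently large. For all real $u$,
\[
2^{\rho w\ln(\Gamma+e^{u/w})}+2^{\rho w\ln(1+\Gamma e^{u/w})}\le(1+2^{-cm})\,2^{\rho\psi_{w'}(u)}.
\]
\end{lem}
\begin{IEEEproof}
Dividing by $2^{\rho u}$ gives the same inequality at $-u$. So assume $u\le0$, and put $z=e^{u/w}\le1$.
For the first term,
\[
w\ln(\Gamma+z)\le\psi_w(u)-w\ln\frac2{1+\Gamma}\le\psi_{w'}(u)-cm .
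\]
For the second, let $\Gamma_1=\sup_{0<z\le1}\ln(1+\Gamma z)/\ln(1+z)<1$. By concavity,
\[
\psi_{w'}(u)=w'\ln(1+z^{w/w'})\ge w'z^{1/m}\ln(1+z).
\]
If $z\ge\Gamma_1^{m/2}$, this is at least $w\Gamma_1\ln(1+z)\ge w\ln(1+\Gamma z)$ for large $m$. Otherwise
$w\ln(1+\Gamma z)\le wz\le2^{-cm}$. In both cases, $w\ln(1+\Gamma z)\le\psi_{w'}(u)+2^{-cm}$.
\end{IEEEproof}

Fix a $(\kappa/2)$-close channel and states $O_1,\dots,O_N$ of positive probability. Give $O_i$ the measure
$Q/\Pr[O_i]$, where $\Pr[O_i]$ is the probability that the noise lies in $O_i$. Write $\langle\cdot\rangle$ for
integration against products of these measures. Given the state and the input $x$, the output density with respect
to this measure is $2^{\imath(x;y)}$. Let $\imath^{(i)}$ be the sum of $\imath$ over the noise letters of the first
$i$ symbols, and define
\[
U_i(t)=\E\big[2^{-\rho|\imath^{(i)}-t|}\ \big|\ O_1,\dots,O_i\big].
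\]
The function $\log U_i$ is $\rho$-Lipschitz.

We use the MDS property in the following form. Let $\Omega$ be any finite probability space, and let $\phi\ge0$ be a
function on $\Omega\times I_1\times\dots\times I_i$. Let $\phi_S$ be its average over the symbols outside $S$.
For an integer $k$, possibly negative, write $\phi\in\mathcal F_i(k)$ if
\[
\E\phi_S^s\le2^{\rho(m(S)-k)_+}\qquad\text{for all }S\subset\{1,\dots,i\}.
\]
The density of a uniform word of an MDS code belongs to $\mathcal F_N(k)$. If $\phi\in\mathcal F_i(k)$, then
averaging out symbol $i$ gives a member of $\mathcal F_{i-1}(k)$. Moving symbol $i$ into $\Omega$ gives a member of
$\mathcal F_{i-1}(k-m_i)$. These operations correspond to erasing and revealing the symbol. Finally, put
\[
(\mathcal T_t\phi)(y)=\E_x\big[\phi(x)2^{\imath(x;y)}\one[t\le\imath(x;y)<t+1]\big],
\]
where $x$ is uniform on $I_1\times\dots\times I_i$. For the density of $\mathcal C$, this is $f_t$.

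\begin{lem}\label{lem:induction}
Put $w_i=m_i/\gamma$ and $w_0=w_1$. There are factors $\lambda_i=\lambda_i(O_i)\ge1$, with
$\E\lambda_i\le1+2^{-cm_i}$ for a random state, such that for all $t$, $k$ and $\phi\in\mathcal F_i(k)$,
\begin{equation}\label{eq:ind}
\E_\Omega\big\langle(\mathcal T_t\phi/U_i(t))^s\big\rangle
\le8\lambda_1\cdots\lambda_i\,2^{\rho\psi_{w_i}(u)},\qquad u=t-k-\log U_i(t).
\end{equation}
\end{lem}
\begin{IEEEproof}
For $i=0$, the left side vanishes unless $-1<t\le0$. In that case $U_0(t)\ge1/2$ and $u\ge-k-1$, so
(\ref{eq:ind}) follows from $\E\phi^s\le2^{\rho(-k)_+}$.

Let $i\ge1$. Write $m,\ell,q,O$ for the data of symbol $i$, and $x,y$ for its input and output. Put $w=w_{i-1}$ and
$B=8\lambda_1\cdots\lambda_{i-1}$. For each type with $p_\tau:=\Pr[T_\tau\mid O]>0$, define
\[
\pi_\tau=p_\tau\frac{U_{i-1}(t-\imath_\tau)}{U_i(t)},\qquad
j_\tau=\imath_\tau+\log\frac{\pi_\tau}{p_\tau},\qquad
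G_\tau(x)=\frac{\mathcal T_{t-\imath_\tau}\phi(\cdot,x)}{U_{i-1}(t-\imath_\tau)}.
\]
The function $G_\tau$ also depends on $\Omega$ and on the first $i-1$ outputs. We write $\int$ for integration over
these variables. Since $U_i(t)=\sum_\tau p_\tau U_{i-1}(t-\imath_\tau)$, the $\pi_\tau$ sum to one and
$|j_\tau-\imath_\tau|\le2\rho L\ell$. By (\ref{eq:typ}), typical types have $\mu m\le j_\tau\le\mu'm$.

Apply the induction hypothesis with symbol $i$ erased, and then with it revealed. This gives
\begin{equation}\label{eq:two}
\int(\E_xG_\tau)^s\le B\,2^{\rho\psi_w(u-j_\tau)},\qquad
\int\E_xG_\tau^s\le B\,2^{\rho\psi_w(u+m-j_\tau)}.
\end{equation}
The function to be bounded is $\E_x[2^{j_\tau}G_\tau(x)]$, where $\tau$ is the type of $x\star y$. Split it as
$F_0+F_1$, with $F_0$ containing the atypical types and $F_1$ the typical ones. For fixed $x$ and $\tau$, and any
function $h$ of $y$,
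\begin{equation}\label{eq:mass}
\big\langle2^{j_\tau}\one[x\star y\in T_\tau]\,h(y)\big\rangle=\pi_\tau\,\E_{y\in x\star T_\tau}h(y).
\end{equation}

\emph{Atypical types.} Let $\xi=\xi(O)$ be their conditional probability. We use Jensen's inequality in $x$,
(\ref{eq:two}) and (\ref{eq:mass}). Since $\pi_\tau\le2^{2\rho L\ell}p_\tau$ and $\max\{j_\tau,m\}\le3L\ell$,
\begin{equation}\label{eq:F0}
\int\langle F_0^s\rangle\le B\,2^{\rho\psi_w(u)}\sum_{\tau\ \rm atypical}\pi_\tau2^{\rho\max\{j_\tau,m\}}
\le B\,2^{\rho\psi_{w_i}(u)}\,2^{6\rho L\ell}\xi .
\end{equation}

\emph{Typical types.} From now on, all terms are restricted to typical types. Let $\tau'$ be the type of $x'\star y$.
H\"older's inequality gives
\[
F_1^s\le\E_x\big[2^{j_\tau}G_\tau(x)^{1+\rho/2}\big]\Big(\E_{x'}\big[2^{j_{\tau'}}G_{\tau'}(x')^{1/2}\big]\Big)^\rho .
\]
For each $x$, separate $x'=x$ from $x'\ne x$, using $(a+b)^\rho\le a^\rho+b^\rho$. By (\ref{eq:mass}),
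(\ref{eq:two}) and (\ref{eq:Gamma}), the terms with $x'=x$ integrate to
\begin{equation}\label{eq:diag}
\sum_\tau\pi_\tau2^{\rho(j_\tau-m)}\int\E_xG_\tau^s\le B\,2^{\rho w\ln(\Gamma+e^{u/w})}.
\end{equation}

For the other terms, note that $2^{j_\tau}=\pi_\tau(|O|/|T_\tau|)\Pr[O]/Q(O)$. Averaging the likelihood of $y$ over
all inputs in $\Ev$ gives $Q(y)\big(1+\prod_l(2^{\imath(y_l)}-1)\big)$. If $O$ contains a typical type, each $y\in O$
has at least $\alpha\ell$ letters equal to $\pm a_0$. The product is then exponentially small, and so
$\Pr[O]/Q(O)\le1+2^{-cm}$. By (\ref{eq:mass}) and concavity of the $\rho$th power, integrating the terms with
$x'\ne x$ over $y$ gives at most
\[
(1+2^{-cm})\sum_\tau\pi_\tau\E_x\big[G_\tau^{1+\rho/2}H_\tau^\rho\big],\qquad
H_\tau=\sum_{\tau'}\pi_{\tau'}P_{\tau\tau'}G_{\tau'}^{1/2}.
\]
Put $a=1-\nu-\rho/p>0$, so that $a+s\nu=1+\rho/2$. H\"older's inequality in $x$ gives
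\[
\E_x\big[G_\tau^{1+\rho/2}H_\tau^\rho\big]\le(\E_xG_\tau)^a(\E_xG_\tau^s)^\nu\|H_\tau\|_p^\rho .
\]
By (\ref{eq:hyper}) and Jensen's inequality,
\[
\|H_\tau\|_p\le(1+2^{-cm})\sum_{\tau'}\pi_{\tau'}(\E_xG_{\tau'})^{1/2}
\le(1+2^{-cm})\Big(\sum_{\tau'}\pi_{\tau'}(\E_xG_{\tau'})^s\Big)^{1/(2s)}.
\]
Now apply H\"older's inequality to $\int$, with weights $a/s$, $\nu$ and $\rho/(2s)$, which sum to one.
Using (\ref{eq:two}) and $j_\tau\ge\mu m$, we bound the terms with $x'\ne x$ by
\begin{equation}\label{eq:off}
(1+2^{-cm})B\,2^{\rho[(1-\nu)\psi_w(u-\mu m)+\nu\psi_w(u+(1-\mu)m)]}
\le(1+2^{-cm})B\,2^{\rho w\ln(1+\Gamma e^{u/w})}.
\end{equation}
The last step uses concavity of the logarithm and (\ref{eq:Gamma}) with $z=m/w$.

Lemma~\ref{lem:width}, (\ref{eq:diag}) and (\ref{eq:off}) give
$\int\langle F_1^s\rangle\le(1+2^{-cm})B\,2^{\rho\psi_{w_i}(u)}$. Together with (\ref{eq:F0}) and Minkowski's
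inequality, this proves (\ref{eq:ind}) with
\[
\lambda_i=\big(1+2^{-cm}+(2^{6\rho L\ell}\xi)^{1/s}\big)^s .
\]
The bound on $\E\lambda_i$ follows from Minkowski's inequality and (\ref{eq:atyp}).
\end{IEEEproof}

We now average over the states. This is where the third-order term appears. Put
\[
k'=k-\beta\log n .
\]

\begin{lem}\label{lem:moment}
For every admissible code, every $(\kappa/2)$-close channel and every $t\ge k'$,
\[
\E_Qf_t^s\le A\,2^{m_N}n^{-1/2}\,2^{\rho(t-k)}.
\]
\end{lem}
\begin{IEEEproof}
Let $\lambda_{\rm b}$ and $\lambda_{\rm t}$ be the products of the $\lambda_i$ over the body and the tail.
Since $\rho\le\gamma$, Lemma~\ref{lem:induction} gives
\begin{equation}\label{eq:avg}
\E_Qf_t^s\le8\cdot2^{m_N}\,\E\Big[\lambda_{\rm b}\lambda_{\rm t}\big(U_N(t)^s+2^{\rho(t-k)}U_N(t)\big)\Big].
\end{equation}
The states are independent. Hence $\E\lambda_{\rm t}\le\prod_{j\ge1}(1+2^{-cj})\le A$, and
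$\E\lambda_{\rm b}\le1+1/n$ if $A_0$ is large enough. Let $U_{\rm b}$ be the function $U_i$ of the body alone.
Write $\lambda_{\rm b}=1+(\lambda_{\rm b}-1)$, use $U_N\le1$, and apply Jensen's inequality to the noise in the tail.
For $r\in\{1,s\}$, this gives
\[
\E[\lambda_{\rm b}\lambda_{\rm t}U_N(t)^r]\le A\Big(\frac1n+\sup_{t'}\E U_{\rm b}(t')^r\Big).
\]
The body has at least $n/2$ bits. By the Berry-Esseen theorem, its information density falls in any unit interval
with probability at most $An^{-1/2}$. Thus $\E U_{\rm b}^s\le\E U_{\rm b}\le An^{-1/2}$.

If $\beta=1/2$, there is a better bound. Take a letter with $\omega(a)>\omega(-a)>0$. Divide each body symbol into
pairs of positions, with at most one position left over. Reveal all the noise, except that for pairs equal to
$(a,a)$ or $(-a,-a)$ we hide which of the two occurred. The revealed data determine the states. Given these data, the
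information density is a constant plus a fixed nonzero multiple of a nondegenerate binomial variable with $M$ trials,
where $M$ is the number of hidden pairs. The variable $M$ is itself binomial, with mean at least $cn$.
Jensen's inequality gives
\[
\E U_{\rm b}(t')^s\le A\,\E(1+M)^{-s/2}\le An^{-s/2}.
\]
For either value of $\beta$, (\ref{eq:avg}) is therefore at most
$A2^{m_N}n^{-1/2}(n^{-\beta\rho}+2^{\rho(t-k)})$. For $t\ge k'$, the second term dominates.
\end{IEEEproof}

Let $X$ be a uniform codeword and $Y$ the output. We declare an error if another codeword is at least as likely
as $X$. By linearity and symmetry, the resulting FER $P_e$ is the same for every transmitted codeword. Let $E_t$ be
the event that an error occurs and $t\le\imath(X;Y)<t+1$.

\begin{thm}\label{thm:local}
Let $W$ be a finite-output BMS channel with $0<C<1$. There are $A,c>0$ such that, for every admissible code, every
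$(\kappa/4)$-close channel and every real $t$,
\begin{equation}\label{eq:local}
\Pr[E_t]\le\frac A{\sqrt n}\min\big\{1,\ 2^{m_N-c(t-k')}\big\}.
\end{equation}
\end{thm}
\begin{IEEEproof}
The bound $A/\sqrt n$ follows from the Berry-Esseen theorem. We may therefore assume that $\Delta=t-k'$ exceeds a
large constant. We may also assume $\Delta\le2n$, since otherwise $E_t$ is empty.

We set a few outputs aside and use them to test the competitors allowed by the rest. Let $\mathcal H$ contain each
position independently with probability $b\Delta/n$, where $b=\min\{1/(4L),\kappa/8\}$. Let $Y'$ be $Y$ with these
positions erased. The channel from $X$ to $Y'$ is $(\kappa/2)$-close and has the same function $\imath$.

For each $(X,Y)\in E_t$, choose a codeword $x'\ne X$ that is at least as likely as $X$. The two words differ in at
least $\delta\kappa n$ positions. By Chebyshev's inequality, with probability at least $1/2$ over $\mathcal H$, we have
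$|\mathcal H|\le2b\Delta$ and the words differ in at least $h=\delta\kappa b\Delta/2$ positions of $\mathcal H$.
In that case the integers $j=\lfloor\imath(X;Y')\rfloor$ and $j'=\lfloor\imath(x';Y')\rfloor$ satisfy
\begin{equation}\label{eq:range}
k'\le j\le k'+2\Delta,\qquad j'\ge k'.
\end{equation}

Now condition only on $X$, $\mathcal H$ and $Y'$. The outputs on $\mathcal H$ still have their channel law. Consider
any codeword $x'$ at level $j'$ that differs from $X$ in at least $h$ positions of $\mathcal H$. By the Chernoff
bound, it is at least as likely as $X$ with conditional probability at most
\[
2\eta^h\,2^{\sigma(j'-j)},\qquad\sigma\in\{1/2,\ 1/s\}.
\]
Here $\eta<1$ bounds $\sum_a\omega'(a)^{1-\sigma}\omega'(-a)^\sigma$ for both values of $\sigma$ and all
$\kappa$-close laws $\omega'$. We use $\sigma=1/s$ when $j'\le j$, and $\sigma=1/2$ when $j'>j$.

Let $M_{j'}(Y')$ be the number of codewords at level $j'$. We apply the union bound in Gallager's form
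$\min\{1,\sum z_l\}\le\sum z_l^\rho$ \cite{gallager}, with one term for each level. This gives
\begin{equation}\label{eq:union}
\Pr[E_t]\le4\eta^{\rho h}\sum_{j,j'}2^{\rho\sigma(j'-j)}\,
\E\big[\one[\lfloor\imath(X;Y')\rfloor=j]\,M_{j'}^\rho\big],
\end{equation}
where the sum is over (\ref{eq:range}). Let $f$ and $Q$ refer to the channel with output $Y'$. Then
$M_{j'}\le2^{k-j'}f_{j'}$. By H\"older's inequality and Lemma~\ref{lem:moment}, the expectation in
(\ref{eq:union}) is
\[
\E_Q[f_jM_{j'}^\rho]\le2^{\rho(k-j')}(\E_Qf_j^s)^{1/s}(\E_Qf_{j'}^s)^{\rho/s}
\le A\,2^{m_N}n^{-1/2}\,2^{\rho(j-j')/s}.
\]
For $j'\le j$, the powers of $2^{j'-j}$ cancel, and there are $O(\Delta^2)$ such terms. For $j'>j$, the terms decay
geometrically in $j'-j$, because $1/s>1/2$. Hence $\Pr[E_t]\le A2^{m_N}n^{-1/2}\Delta^2\eta^{\rho h}$.
Since $h$ is proportional to $\Delta$, this proves (\ref{eq:local}).
\end{IEEEproof}

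\section{Comparison with Optimal Codes over BSC, BEC and Other BMS Channels}
\label{sec:optimal}

The loss in Theorem~\ref{thm:local} is governed by the \emph{smallest} symbol. This suggests the following code.
Given a large $n$, take $m_1=\lceil A_0\log n\rceil$ and a tail that ends at $m_N=m_{\min}$. The tail occupies
$O(\log^2n)$ bits. Fill the remaining positions exactly with body symbols, using the two consecutive lengths in
(\ref{eq:length}). There are at least $2^{m_1}/(2m_1)\ge n$ irreducible polynomials of degree $m_1$, and exhaustive
search finds all the required moduli in polynomial time. Use the residue code of dimension $k\le(C+\kappa)n$ as the
outer code. We call the result the \emph{tapered code} $\mathcal C(n,k)$. It is admissible, and its generator matrix
is computed deterministically in time $n^{O(1)}$.

\begin{thm}\label{thm:normal}
Let $W$ be a finite-output BMS channel with $0<C<1$. Under ML decoding over $W$, every admissible code satisfies
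\begin{equation}\label{eq:normal}
P_e\le\Phi\Big(\frac{k-\beta\log n-nC}{\sqrt{nV}}\Big)+\frac{A\,m_N}{\sqrt n}.
\end{equation}
For fixed $\epsilon\in(0,1)$ and all sufficiently large $n$, this has the following consequences.
\begin{enumerate}
\item There is a tapered code $\mathcal C(n,k)$ with $P_e\le\epsilon$ and
\[
k=nC+\sqrt{nV}\,\Phi^{-1}(\epsilon)+\beta\log n-O(1)\ \ge\ \log M^*(n,\epsilon)-O(1).
\]
\item If $n=N\ell$, with $\ell$ as in (\ref{eq:length}) and $A_0\log n\le m=O(\log n)$, there is a $K$ with
$Km\ge\log M^*(n,\epsilon)-O(\log n)$ such that every $(N,K)$ generalized RS code over $GF(2^m)$, concatenated with
the inner code of Lemma~\ref{lem:inner}, has $P_e\le\epsilon$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
We have $P_e\le\Pr[\imath(X;Y)<k']+\sum_{j\ge0}\Pr[E_{k'+j}]$. By Theorem~\ref{thm:local}, the sum is at most
$Am_N/\sqrt n$. The Berry-Esseen theorem then gives (\ref{eq:normal}). The derivative of $\Phi$ is bounded below near
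$\Phi^{-1}(\epsilon)$. So, when $m_N=O(\log n)$, the right side of (\ref{eq:normal}) is at most $\epsilon$ whenever
\[
k\le nC+\sqrt{nV}\,\Phi^{-1}(\epsilon)+\beta\log n-A_\epsilon m_N ,
\]
for a constant $A_\epsilon$ depending on $W$ and $\epsilon$. Take the largest such integer in the first case, and the
largest such multiple of $m$ in the second. Compare with (\ref{eq:converse}).
\end{IEEEproof}

For instance, on the BSC with crossover probability $p_c\in(0,1/2)$, the tapered codes carry
\[
n(1-h_2(p_c))+\sqrt{np_c(1-p_c)}\,\Big(\log\frac{1-p_c}{p_c}\Big)\Phi^{-1}(\epsilon)+\frac12\log n-O(1)
\]
bits, where $h_2$ is the binary entropy function.

We next fix the rate instead of the FER. Put
\[
g_\sigma(a)=\tfrac12\big(\omega(a)^{1/(1+\sigma)}+\omega(-a)^{1/(1+\sigma)}\big),\qquad
E_0(\sigma)=-\log\sum_ag_\sigma(a)^{1+\sigma}.
\]
For $R$ between the critical rate $E_0'(1)$ and $C$, let $\sigma\in(0,1)$ solve $E_0'(\sigma)=R$. Put
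$E(R)=E_0(\sigma)-\sigma R$. Altu\u{g} and Wagner \cite{aw} proved that, for large $n$, every code with at least
$2^{nR}$ words has FER at least a positive constant times
\begin{equation}\label{eq:order}
n^{-1/2-\beta\sigma}\,2^{-nE(R)}.
\end{equation}
For the BSC and the BEC, this order goes back to Elias \cite{elias}.

\begin{thm}\label{thm:exponent}
For every finite-output BMS channel with $0<C<1$, there is $R_0<C$ with the following property. For each fixed
$R\in(R_0,C)$ and all sufficiently large $n$, the ML FER of $\mathcal C(n,\lceil nR\rceil)$ is at most a constant times
the smallest FER of any code of the same length and size. The constant depends only on the channel and on $R$.
\end{thm}
\begin{IEEEproof}
Consider the tilted noise law $\omega_\sigma(a)=2^{E_0(\sigma)}\omega(a)^{1/(1+\sigma)}g_\sigma(a)^\sigma$.
On the support of $\omega$, its information density satisfies
\[
\imath_\sigma(a)=\log\frac{\omega(a)^{1/(1+\sigma)}}{g_\sigma(a)},\qquad
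\omega(a)=\omega_\sigma(a)\,2^{\sigma\imath_\sigma(a)-E_0(\sigma)}.
\]
The two channels rank codewords in the same order, so they have the same error event. As $R\to C$, we have
$\sigma\to0$. Choose $R_0$ so that $\omega_\sigma$ is $(\kappa/4)$-close and $\sigma\le c/2$, with $c$ from
Theorem~\ref{thm:local}. Changing measure and applying that theorem to $\omega_\sigma$ gives
\[
P_e\le2^{-nE_0(\sigma)}\sum_{j\in\mathbb Z}2^{\sigma(k'+j+1)}\frac A{\sqrt n}\min\{1,2^{m_{\min}-cj}\}
=O\big(n^{-1/2}2^{\sigma k'-nE_0(\sigma)}\big).
\]
Since $k'=\lceil nR\rceil-\beta\log n$, this has the order (\ref{eq:order}).
\end{IEEEproof}

On the BEC, ML decoding is Gaussian elimination. There the result says that the tapered codes behave like binary MDS
codes under random erasures, up to a bounded expected overhead.

\begin{cor}\label{cor:bec}
For each $R\in(0,1)$, there are $A,c>0$ and binary linear codes of every sufficiently large length $n$ and dimension
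$k=\lfloor Rn\rfloor$ with the following property. For every integer $0\le\Delta\le n-k$, a uniformly random set of
$k+\Delta$ code bits determines the message with probability at least $1-A2^{-c\Delta}$. Construction, encoding and
decoding take deterministic polynomial time.
\end{cor}
\begin{IEEEproof}
Use the tapered code for the BEC of capacity $R$. Here $k'=k$, and $\imath(X;Y)$ is the number of received bits.
For $\Delta\le\kappa n/8$, the BEC of capacity $(k+\Delta)/n$ is $(\kappa/4)$-close. It delivers exactly $k+\Delta$ bits
with probability at least $c/\sqrt n$. Divide (\ref{eq:local}) at $t=k+\Delta$ by this probability. For larger
$\Delta$, use the fact that the failure probability is nonincreasing in $\Delta$, and decrease $c$.
\end{IEEEproof}

Note that the inner code cannot simply be omitted from Theorem~\ref{thm:local}. The plain binary image of an RS code
contains the constant word whose value is a basis element, and this word has weight $n/m$. The FER is thus at least
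$(2\alpha)^{n/m}=2^{-o(n)}$. For $m=O(\log n)$, the bound (\ref{eq:local}) would instead force exponential decay at
every fixed rate below capacity.

\section{Conclusion}

We have shown that, on finite-output BMS channels, one deterministic inner code of rate above capacity brings every RS
code over a field of sufficiently large polynomial size within $O(\log n)$ bits of the finite-length optimum under ML
decoding. A residue code with a short tapered tail reduces the loss to a constant. The analysis uses only the MDS
property of the outer code. It does not provide an efficient decoder for the BSC, and it does not decide whether the
plain binary image of a full-length RS code attains the optimal dispersion.

\end{document}
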